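# Bayesian Recurrent Networks Mistake Gaussian Noise for Chaos: Posterior Inconsistency in Well-Specified Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior consistency theory of sparse recurrent neural networks (RNNs) restarts the network on short windows and holds the noise variance fixed. This paper shows that consistency can fail completely when the network runs along the whole series and the variance is learned, even if the model is correctly specified. For the Gaussian autoregression $y_t=\sin(e^{y_{t-1}})+\eta_t$ and tanh RNNs of any fixed depth, the posterior of the noise level converges to zero under standard priors. Posterior draws interpolate the noise, retain unnecessary recurrent connections, and give prediction intervals whose coverage tends to zero. The same happens for every efficiently computable regression function whose variation grows fast enough. Along a subsequence, the noise level collapses for a generic continuous regression function. The cause is that an RNN can simulate a process far more cheaply than it can evaluate the conditional mean. Accordingly, the collapsing posterior still forecasts with polylogarithmic regret, and giving it the true noise level can make the regret polynomial.

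## 1 Introduction

RNNs are a natural model for time series because their hidden state can carry the entire past. A Bayesian treatment promises to divide the forecast error into noise and uncertainty about the weights, with the second part vanishing as data accumulate.

Zhang, Sun and Liang [1] developed a theory of this kind for nonlinear autoregressions with Gaussian errors. Under a mixture Gaussian prior they obtained posterior consistency and, with further conditions, structure selection and asymptotic normality of predictions. Their network is restarted on windows of length $M_l\ll n$, and their theory treats the noise variance as a given constant. It is natural to regard both features as technical conveniences.

This paper shows that they cannot both be removed. Consider

$$y_t=\sin(e^{y_{t-1}})+\eta_t,\qquad \eta_t\overset{iid}{\sim}N(0,1).$$

The regression function is bounded and analytic, the chain mixes exponentially, and the errors are exactly Gaussian. Fit a tanh RNN to the whole series, with the weight prior of [1] and a half-Cauchy prior on the noise level $\sigma$. We prove that the posterior converges to $\sigma=0$. It concludes that the series is deterministic.

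The example is a case of a general bound on $\sigma$ in terms of the variation of the regression function. The bound also holds for a fixed prior with standard normal weights and a random width. With one hidden layer, collapse can occur under an inverse gamma prior as well. The truth is in the support of these priors, and all their tempered posteriors are consistent.

## 2 Related Works

**Sparse deep learning.** Posterior consistency and contraction for feedforward networks are established in [2, 3, 4, 5]. Rates for RNNs with dependent data appear in [1, 6, 7], where the network reads input sequences of limited length. The sample complexity of RNNs grows with that length [8, 9]. This obstructs the usual consistency proofs, but it does not determine what the posterior does.

**Posterior inconsistency.** Generic inconsistency in the sense of Baire category goes back to Freedman [10]. Natural examples are known without Kullback–Leibler support [11], under misspecification [12], and for the variance in a sequence model with many nuisance means [13]. The closest result is the example of Barron, Schervish and Wasserman [14], in which a mixture of oscillating densities imitates the truth. Their prior is built around one particular truth. Bariletto and Walker [15] describe it as the only known Hellinger inconsistency under Kullback–Leibler support, and argue that for i.i.d. data such failures require a contrived prior. We show that for time series the same kind of imitation arises from ordinary neural network priors.

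**Chaos and computation.** The quadratic map as a random number generator is due to Ulam and von Neumann [16]. See [17] for its likelihood and [18] for the observational equivalence of deterministic and stochastic systems. Storing bits in real weights and running circuits on RNNs are ideas of Siegelmann and Sontag [19]. We also use Wilson's multishift coupler [20] and oscillation counting as in [21]. The arguments that pass from a marginal likelihood bound to predictive accuracy and to tempered consistency follow [22, 23].

## 3 Bayesian RNNs on a Whole Time Series: Theory

We write "w.h.p." for "with probability tending to one", and $\operatorname{polylog}$ for a quantity at most $(\log n)^C$. Constants $c,C>0$ do not depend on $n$, and $n$ is always sufficiently large. The $N(0,\sigma^2)$ density is $\phi_\sigma$.

**Assumption 3.1.** The value $y_0$ is given, and $D_n=(y_1,\dots,y_n)$ satisfies
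$$y_t=f(y_{t-1})+\eta_t,\qquad \eta_t\overset{iid}{\sim}N(0,1),$$
with $f$ bounded and continuous. Its law and density are $P^*$ and $p^*$.

*Remark 3.2.* The chain satisfies Doeblin's condition, so its stationary version is exponentially $\alpha$-mixing, as [1] requires.

An RNN with a fixed number $H\ge1$ of hidden layers is defined by $z_t^0=y_{t-1}$ and
$$z_t^k=\tanh(w^kz_t^{k-1}+v^kz_{t-1}^k+b^k),\quad z_0^k=0,\qquad \mu_t(\beta)=w^{H+1}z_t^H+b^{H+1}.$$
The vector $\beta$ collects all weights, including biases. For $\theta=(\beta,\sigma)$, the law $P_\theta$ has density $p_\theta(D_n)=\prod_{t\le n}\phi_\sigma(y_t-\mu_t(\beta))$. Under the prior $\Pi$, $\beta$ and $\sigma$ are independent.

**Assumption 3.3.** The prior on $\beta$ is one of the following.

- **(a)** The hidden widths lie between $n^c$ and $n^C$. The $K_n$ weights are i.i.d. $\lambda_nN(0,\sigma_{1,n}^2)+(1-\lambda_n)N(0,\sigma_{0,n}^2)$, where
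$$e^{-\operatorname{polylog}}\le\lambda_n\le1/K_n,\qquad c\le\sigma_{1,n}\le n^C,\qquad 0\le\sigma_{0,n}\le e^{-(\log n)^{A_0}},$$
and $A_0\ge3$ is a sufficiently large constant.
- **(b)** The hidden layers have a common width with a fixed geometric distribution. Given the width, the weights are i.i.d. $N(0,1)$.

**Assumption 3.4.** The prior density $\pi_\sigma$ of $\sigma$ is positive and continuous on $(0,\infty)$, and $\pi_\sigma(s)\ge\exp\{-(\log(1/s))^C\}$ for small $s$.

**Assumption 3.5.** There is a polynomial $P$ with positive integer coefficients and $P(b)\ge b$ such that, for every integer $b\ge1$, some Boolean circuit with at most $P(b)$ gates has the following property. Given a multiple $x'$ of $2^{-P(b)}$, it returns a number within $2^{-b}$ of $f(x)$ whenever $|x|\le b$ and $|x-x'|\le2^{-P(b)}$.

*Remark 3.6.* The required $A_0$ depends only on the degree of $P$. The prior used in the consistency proof of [1], with $M_l=\lceil(\log n)^{A_0}\rceil$ and polynomial widths, satisfies Assumption 3.3(a). Prior (b) does not depend on $n$. Assumption 3.4 covers half-Cauchy, half-normal, gamma and log-normal priors. Assumption 3.5 holds whenever $b$ digits of $f$ can be computed in time polynomial in $b$.

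### 3.1 Posterior Inconsistency

Fix $\gamma\in(0,1/4)$, and put $h_n=n^{-\gamma}$ and $B_n=\sqrt{2(1-4\gamma)\log n}$. Define
$$V_n(f)=\frac1{h_n}\int_{-B_n}^{B_n}|f(x+h_n)-f(x)|\,dx.$$
This is the variation of $f$ over a range, and at a resolution, that the data can detect. Call $f$ *rough* if, for some $\gamma$, $V_n(f)/(\log n)^k\to\infty$ for every $k$.

**Theorem 3.7.** *Suppose Assumptions 3.1, 3.3, 3.4 and 3.5 hold. There is a constant $C$ such that, in $P^*$-probability,*
$$\Pi\Big(\min(\sigma,1)\le\frac{(\log n)^C}{V_n(f)}\ \Big|\ D_n\Big)\to1.\tag{1}$$
*If $f$ is rough, then for every $\epsilon>0$, in $P^*$-probability,*
$$\Pi\Big(\sigma\le\epsilon,\ \ \frac1n\sum_t(y_t-\mu_t)^2\le\epsilon,\ \ \Big|\frac1n\sum_t(\mu_t-f(y_{t-1}))^2-1\Big|\le\epsilon\ \Big|\ D_n\Big)\to1.\tag{2}$$

Thus all of the noise is attributed to the signal. The Hellinger distance between the fitted and true conditional densities tends to its largest possible value.

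Let $C_0(\mathbb R)$ be the space of continuous functions vanishing at infinity, with the supremum norm.

**Corollary 3.8.** *Fix priors satisfying Assumptions 3.3 and 3.4. For every $f$ in a dense $G_\delta$ subset of $C_0(\mathbb R)$, there is a subsequence along which $\Pi(\sigma\le\epsilon\mid D_n)\to1$ in $P^*$-probability for all $\epsilon>0$.*

An inverse gamma prior on $\sigma^2$ penalizes small variances more heavily than Assumption 3.4 allows. The next theorem covers it.

**Theorem 3.9.** *Let $f(x)=\sin(e^x)$ and $H=1$. Suppose Assumptions 3.1 and 3.3(a) hold with $\sigma_{1,n}\ge n^4$, and that $\pi_\sigma(s)\ge\exp(-s^{-A})$ for some $A>0$ and all small $s$. Then $\Pi(\sigma\le e^{-c\sqrt{\log n}}\mid D_n)\to1$ in $P^*$-probability, and (2) holds.*

These failures are not due to a lack of prior support. Let $\Pi_\alpha(d\theta\mid D_n)\propto p_\theta(D_n)^\alpha\,\Pi(d\theta)$.

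**Proposition 3.10.** *Under Assumptions 3.1 and 3.3, let $\pi_\sigma$ be positive and continuous at $1$. For all $\alpha\in(0,1)$ and $\epsilon>0$, in $P^*$-probability,*
$$\Pi_\alpha\Big(|\sigma-1|+\frac1n\sum_t\min\{1,(\mu_t-f(y_{t-1}))^2\}>\epsilon\ \Big|\ D_n\Big)\to0.$$

### 3.2 Uncertainty Quantification

**Prediction intervals and structure selection.** The true autoregressive order is one, so no recurrent connection is needed.

**Corollary 3.11.** *Assume the conditions of Theorem 3.7 with $f$ rough, or those of Theorem 3.9. Fix $z,\epsilon>0$. The posterior probability of each of the following events tends to one in $P^*$-probability.*

- *(i) The interval $\mu_{n+1}(\beta)\pm z\sigma$ covers $y_{n+1}$ with conditional $P^*$-probability at most $\epsilon$. The same holds with $\sigma^2$ replaced by the mean squared residual.*
- *(ii) Some recurrent weight exceeds $e^{-(\log n)^2}$ in absolute value.*

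Under prior (a), the threshold in (ii) is far above the scale $\sigma_{0,n}$ of a pruned weight.

**Posterior predictive distributions.** Keep the prior for horizon $n$. Let $\hat p_t$ be the posterior predictive density of $y_t$ given $D_{t-1}$, and let $p_t^*$ be the true conditional density. The regret is $\mathcal R_n=\sum_{t\le n}\log\{p_t^*(y_t)/\hat p_t(y_t)\}$.

**Theorem 3.12.** *Suppose Assumptions 3.1, 3.3 and 3.5 hold.*

- *(i) Under Assumption 3.4, w.h.p. $\mathcal R_n\le\operatorname{polylog}$ and $n^{-1}\sum_t\|\hat p_t-p_t^*\|_1\le\operatorname{polylog}/\sqrt n$.*
- *(ii) If $f$ is rough and $\sigma$ is instead fixed at its true value $1$, then w.h.p. $\mathcal R_n\ge V_n(f)^{1/H}/(\log n)^C$.*

The predictive mixture is therefore calibrated on average, although its components are not.

## 4 Computation inside the Network

The proofs compare two explanations of the data.

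In the first, $\sigma$ is of constant order. The network cannot anticipate $y_{t-1}$, so it must respond correctly to a whole range of inputs using only $H$ layers. With $r$ units per layer, its response oscillates at most $r^H\operatorname{polylog}$ times. It therefore needs about $V_n(f)^{1/H}$ units. Appendix B.2 proves this even for networks that use their state to randomize the response.

In the second, $\sigma$ is tiny and the network generates the innovations itself. A chaotic loop reads successive digits of a few weights, and integrating over those weights makes the digits act as fair coin flips. A coupling confines the next observation to the vicinity of $O(\log n)$ points, all known well in advance. The network evaluates $f$ at these points over many time steps, and the input merely selects a prepared answer. This takes $\operatorname{polylog}$ units (Appendices A and B.1).

Both explanations can reproduce the law of the data, and the prior favors the smaller network.

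## 5 Examples

**An analytic function.** For $f(x)=\sin(e^x)$ we have $h_ne^{2B_n}\to0$, so Taylor's formula gives $V_n(f)\ge ce^{B_n}$. Taking $\gamma<1/8$ in Theorem 3.7, the posterior concentrates on $\sigma\le e^{-\sqrt{\log n}}$.

**Hölder functions.** For $0<\nu<1$, let $f_\nu(x)=\sum_{k\ge0}2^{-\nu k}\cos(2\pi2^kx)$. Choose $k$ with $2^kh_n\in(1/4,1/2]$. The Fourier coefficient at frequency $2^k$ gives
$$\int_0^1|f_\nu(x+h_n)-f_\nu(x)|\,dx\ge2^{-\nu k}\sin(\pi2^kh_n)\ge h_n^\nu/2.\tag{3}$$
Taking $\gamma>1/5$, the posterior concentrates on $\sigma\le n^{-(1-\nu)/5}$. The regret is polylogarithmic when $\sigma$ is learned, and at least $n^{(1-\nu)/(5H)}$ when $\sigma$ is known.

Both examples satisfy Assumption 3.5, because elementary functions can be evaluated to $b$ digits in time polynomial in $b$ [24].

## 6 Discussion

Gaussian errors, exponential mixing, prior support and sparsity do not suffice for the consistency of a Bayesian RNN. Nor does excellent predictive performance show that the posterior has separated signal from noise. The results do not contradict [1], whose model is windowed. They show that its conclusions do not extend to the unwindowed model with unknown variance, and that tempering the likelihood restores consistency there.

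The theorems concern the exact posterior over real weights. They do not assert that an optimizer or a finite-precision sampler finds the chaotic networks. We leave open regression functions of bounded variation, depth growing with $n$, and inverse gamma priors with more than one hidden layer.

# Appendix

## A Mathematical Facts about Tanh RNNs

Fix a large constant $C_*$. Call $\beta$ *$r$-small* if all widths and absolute weights are at most $n^{C_*}$, and in each hidden layer at most $r$ units have an outgoing forward weight exceeding $e^{-(\log n)^2}$ in absolute value.

**Lemma A.1.** *Let $\beta$ be $r$-small and fix the hidden states at time $t-1$. The map $F:y_{t-1}\mapsto\mu_t$ is uniformly within $1/n$ of a function $\tilde F$ with at most $r^H\operatorname{polylog}$ monotone pieces.*

*Proof.* Absorb the recurrent terms into the biases and delete all but the $r$ distinguished units of each layer. Let $d=\lceil(\log n)^2\rceil$. On each unit interval in $[-d,d]$, replace tanh by its Taylor polynomial of degree $d$ at the midpoint. Outside $[-d,d]$, replace it by $\pm1$. Since tanh is bounded on $|\operatorname{Im}z|\le3/2$, the uniform error is $O(e^{-d})$. Each layer multiplies errors by $n^{O(1)}$, so the total error is below $1/n$.

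Suppose that on some interval all units of layer $k-1$ are polynomials of degree at most $d^{k-1}$. Each of the $r$ pre-activations of layer $k$ is either constant there or meets each of the $2d+1$ breakpoints at most $d^{k-1}$ times. So each layer multiplies the number of polynomial pieces by $O(rd^k)$. Each final piece splits into at most $d^H$ monotone pieces. ∎

**Lemma A.2.** *For large $d$ there are $u_1,\dots,u_{d+2}\in[-\frac14,\frac14]$ and coefficients with $\sum_j|a_j|=O(d^4)$ such that $\sum_ja_j\tanh(1+u_jx)-2x^2$ and its derivative are at most $e^{-d}$ in absolute value on $[-\frac32,\frac32]$.*

*Proof.* Give the polynomials of degree at most $d$ the supremum norm on $[-\frac14,\frac14]$. By Markov's inequality for derivatives, the functional $q\mapsto2q''(0)/\tanh''(1)$ has norm $O(d^4)$. The dual unit ball is the convex hull of signed point evaluations. By Carathéodory's theorem, the functional equals $\sum_ja_jq(u_j)$ with $a_j,u_j$ as stated.

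Apply it to the Taylor polynomial of degree $d$ of $u\mapsto\tanh(1+ux)$, on which its value is $2x^2$. The function $\tanh(1+\cdot)$ is analytic on the closed disc of radius $3/2$, so the remainder is $O(3^{-d})$ for complex $|x|\le2$. The error is thus $O(d^43^{-d})$, and Cauchy's estimate bounds its derivative. ∎

Let $\ell$ be an integer with $(\log n)^2\le\ell\le\operatorname{polylog}$, and put $t_0=2\ell$. Let $\xi=(\xi_t)_{t_0\le t\le n+t_0-2}$ be an array with $\xi_t\in\{\pm1\}^\ell$. A *programmed step function* with $m\le n$ terms is
$$G_t(x)=\sum_{i=1}^mc_i\mathbf 1\{x>\kappa_i(\xi_{t-1},\xi_t)\},\qquad t_0<t\le n.\tag{4}$$
Here $|c_i|\le\ell$ and $|\kappa_i|\le2\log n$, and the offset binary digits of each knot $\kappa_i$ are computed by a circuit with at most $\ell$ NAND gates.

**Lemma A.3.** *Fix a function (4) and $1\le\Gamma\le n^3$, and put $\varrho=e^{-3\ell^2}$. There is a set $\Xi$, containing a fraction $1-o(1)$ of all arrays, with the following property.*

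*For every $D_n$ with $\max_t|y_t|\le\log n$ there is an RNN with $\ell$ free weights $\zeta\in[-1,1]^\ell$ and $m\operatorname{polylog}$ other nonzero weights, of size at most $(\Gamma+m)\operatorname{polylog}$. Embed it in any wider network, and perturb the weights other than $\zeta$, zeros included, by any $\delta$ with $\|\delta\|_1\le\varrho$.*

*Then there are disjoint cubes $\mathcal C(\xi)\subset[-1,1]^\ell$, $\xi\in\Xi$, each of volume $n^{-7\ell}2^{-\ell(n-1)}$, such that for $\zeta\in\mathcal C(\xi)$:*

- *$|\mu_t-y_t|\le e^{-\ell}$ for $t\le t_0$;*
- *$|\mu_t-G_t(y_{t-1})|\le e^{-\ell}$ for every $t_0<t\le n$ at which $y_{t-1}$ is at distance at least $1/\Gamma$ from the knots of $G_t$.*

*Proof.* Put $d=\ell^2$. The perturbation changes each pre-activation by at most $\varrho\log n$. Units below are in the first hidden layer unless stated otherwise, and are written with their unperturbed weights.

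**Step 1: the network.** We use copy gates $\tanh(da)$ and NAND gates $\tanh(d(1-a-a'))$, where $a,a'$ are activations at the previous time. If the inputs are within $e^{-d}$ of $\pm1$, the output is within $e^{-d}$ of the correct value, also after perturbation. Errors therefore do not accumulate.

The clock units are $\chi_t^{(1)}=\tanh d$ and $\chi_t^{(j)}=\tanh(d(2\chi_{t-1}^{(j-1)}-1))$ for $2\le j\le t_0+1$. Up to $e^{-d}$, unit $j$ equals $-1$ for $1\le t<j$ and $+1$ for $t\ge j$. The pulse $\iota_t=\tanh(1-\chi_{t-1}^{(1)})$ equals $\tanh1+o(1)$ at $t=1$ and is $O(e^{-2d})$ afterwards.

For each coordinate of $\zeta$ we build a generator. Omitting the coordinate index, it is
$$q_t=\tanh(\zeta\iota_{t-1}),\qquad g_{j,t}=\tanh(1+u_jx_{t-1}),\qquad x_t:=\sum_ja_jg_{j,t}-1+4q_t.$$
Here $x_t$ is an affine function of the state, so any unit can read it at the next time.

We will arrange that
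$$\operatorname{sign}x_s=\xi_{s+t_0-2}\quad\text{and}\quad|x_s|\ge n^{-2},\qquad2\le s\le n,\tag{5}$$
in every coordinate. A chain of $O(\log n)$ copy gates then turns $x_s$ into its sign. Feed these signs to the circuits for the knots. Pad every path with copy gates so that the digits of $\kappa_i(\xi_{t-1},\xi_t)$ appear at time $t-1$. This is possible because $t_0-3\ge\ell+O(\log n)$.

Let $\hat\kappa_i$ be the affine function of these digits that represents the knot. It satisfies $|\hat\kappa_i|\le4\log n$ for all activations. Add the units
$$o_{i,t}=\tanh\big(d\Gamma\{y_{t-1}-\hat\kappa_{i,t-1}-10(\log n)(1-\chi_{t-1}^{(t_0)})\}\big).$$
Up to $e^{-d}$, they equal $-1$ for $t\le t_0$. For $t>t_0$ they equal $\operatorname{sign}(y_{t-1}-\kappa_i)$ under the distance condition. Copy them and the clock units through the upper layers, and output
$$\sum_ic_i\frac{1+o_{i,t}}2+\sum_{j\le t_0}y_j\frac{\chi_t^{(j)}-\chi_t^{(j+1)}}2.$$
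The bounds on the weights hold, and (5) implies both conclusions. It remains to find cubes on which (5) holds. Such cubes are automatically disjoint.

**Step 2: the perturbed recursion.** We have $x_0=-1$ and $x_1=1+o(1)$. Also
$$x_2=1+o(1)+4\tanh(\zeta\iota_1+o(1)),\tag{6}$$
where $\iota_1$ and the $o(1)$ terms do not depend on $\zeta$. For $t\ge2$ and $|x_t|\le1$, Lemma A.2 gives
$$x_{t+1}=2x_t^2-1+r_t,\qquad|r_t|\le2e^{-d}.\tag{7}$$

Compare runs with seeds $\zeta,\zeta'$ and the same data and perturbation, using maximum norms. Put $\Delta_t=\max\{|\zeta-\zeta'|,\max_{s\le t}|x_s-x_s'|\}$. Let $E_t$ be the largest difference between first-layer activations up to time $t$.

If the $x_s$ are regarded as inputs, the unperturbed network is acyclic, with depth at most $3\ell$ and absolute row sums at most $n^4-1$. Induction on depth gives $E_t\le n^{12\ell}(\Delta_t+\varrho E_t)$. Since $n^{12\ell}\le e^d$, it follows that $E_t\le2e^d\Delta_t$.

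The remainder $r_t$ has three parts. The approximation error of Lemma A.2 differs between the runs by at most $e^{-d}\Delta_t$. The effect of $\delta$ on the units $g_j$ differs by $O(d^4)\varrho(\Delta_t\log n+E_t)$. The term $4q_{t+1}$ differs by $O(e^{-2d}\Delta_t+\varrho E_t)$. Hence, when $|x_t|,|x_t'|\le1$,
$$|r_t-r_t'|\le2e^{-d}\Delta_t.\tag{8}$$

Write $x_t=\cos(\pi\vartheta_t)$ with $\vartheta_t\in[0,1]$. The map $2x^2-1$ becomes the tent map $T(\vartheta)=2\min(\vartheta,1-\vartheta)$. Let $\Xi$ consist of the sign arrays of the exact $\ell$-dimensional orbits $(\vartheta_t^\circ)_{2\le t\le n}$ that stay at distance at least $n^{-2}$ from $\{0,\frac12,1\}$. For a uniform starting point, the signs are independent and fair, and the distance condition fails with probability at most $4\ell/n$. So $\Xi$ has the required size.

Fix such an orbit for each $\xi\in\Xi$. Any run with $|\vartheta_t-\vartheta_t^\circ|\le n^{-3}$ for all $t$ satisfies (5). Near the cosines of this orbit, the first two derivatives of arccos are $n^{O(1)}$. So while $\vartheta_t,\vartheta_t'$ are within $n^{-3}$ of $\vartheta_t^\circ$, (7) and (8) give
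$$\vartheta_{t+1}=T\vartheta_t+\varepsilon_t,\qquad|\varepsilon_t|\le n^{-4},\qquad|\varepsilon_t-\varepsilon_t'|\le n^{-4}\Delta_t.\tag{9}$$

**Step 3: one suitable seed.** Take any sequence $(\vartheta_t)$ in the box $|\vartheta_t-\vartheta_t^\circ|\le n^{-3}/2$. By (6), a unique seed gives $x_2=\cos\pi\vartheta_2$. It lies in $[-0.8,0.1]^\ell$ and is continuous in $\vartheta_2$.

Run the network with this seed, but for $t\ge2$ let the units $g_j$ read $\cos\pi\vartheta_t$ in place of $x_t$. Set $\varepsilon_t=\pi^{-1}\arccos x_{t+1}-T\vartheta_t$. This is continuous in the sequence, and $|\varepsilon_t|\le n^{-4}$ as before. The map
$$\vartheta_t\mapsto\vartheta_t^\circ+\frac{\vartheta_{t+1}-\vartheta_{t+1}^\circ-\varepsilon_t}{T'(\vartheta_t^\circ)}\quad(t<n),\qquad\vartheta_n\mapsto\vartheta_n^\circ$$
sends the box into itself, since $|T'|=2$. By Brouwer's theorem it has a fixed point. There $x_t=\cos\pi\vartheta_t$ for all $t\ge2$, so the modified run is an actual run. Call its seed $\zeta$.

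**Step 4: a cube of seeds.** Let $|\zeta'-\zeta|\le n^{-7}2^{-n}$, and put $\Lambda_t=\max\{|\zeta-\zeta'|,\max_{2\le s\le t}|\vartheta_s-\vartheta_s'|\}$. Then $\Lambda_2=O(n^2)|\zeta-\zeta'|$ and $\Delta_t\le\pi\Lambda_t$. By (9), $\Lambda_{t+1}\le(2+1/n)\Lambda_t$ as long as $\Lambda_t\le n^{-3}/2$. Induction gives $\Lambda_n\le n^{-4}$. So (5) holds on this cube, which has the stated volume. ∎

## B Proofs on Posterior Inconsistency

Let $\mathcal Z_n=\int(p_\theta/p^*)(D_n)\,d\Pi$. For events $\mathcal A_\theta$, Fubini's theorem gives
$$E^*\int\mathbf 1\{D_n\in\mathcal A_\theta\}\frac{p_\theta}{p^*}\,d\Pi=\int P_\theta(\mathcal A_\theta)\,d\Pi.\tag{10}$$

**Lemma B.1.** *Suppose Assumption 3.3 holds.*

- *(i) $\Pi(\beta\text{ is not }r\text{-small})\le Ce^{-cr}$ for integers $1\le r\le n$.*
- *(ii) In Lemma A.3, suppose that $m,\Gamma\le\operatorname{polylog}$, or that $m=n^{o(1)}$ and prior (a) has $\sigma_{1,n}\ge n^4$. Then the prior dominates $e^{-m\operatorname{polylog}}$ times the product of Lebesgue measure on $\zeta\in[-1,1]^\ell$ and a probability measure on $\{\|\delta\|_1\le\varrho\}$.*

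*Proof.* (i) Under (a), at least $r$ weights come from the wide component with probability at most $(K_n\lambda_n)^r/r!\le1/r!$. Some weight exceeds $n$ times the standard deviation of its component with probability at most $2K_ne^{-n^2/2}$. Under (b), use the geometric tail and the same Gaussian bound.

(ii) Let $k=m\operatorname{polylog}$ be the number of nonzero weights. Under (a), each comes from the wide component and lies within $\varrho/(2k)$ of its target with probability at least $e^{-\operatorname{polylog}}$. The wide component gives each seed density at least $e^{-\operatorname{polylog}}$ on $[-1,1]$. With probability bounded below, all remaining weights come from the narrow component and have total size at most $nK_n\sigma_{0,n}$. This is at most $\varrho/2$ when $A_0$ is large.

Under (b), choose a polylogarithmic width that holds the network. There are then $\operatorname{polylog}$ weights, and each has density at least $e^{-\operatorname{polylog}}$ near its target. ∎

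### B.1 A Lower Bound on the Marginal Likelihood

We recall the coupler of [20]. From independent uniforms $U=(U^1,U^2,U^3)$, form the standard normal variable $Z=\sqrt{-2\log U^1}\cos(2\pi U^2)$. Put $Y=U^3e^{-Z^2/2}$ if $Z\ge0$, and $Y=1-U^3e^{-Z^2/2}$ otherwise. Given $Y$, the variable $Z$ is uniform on $(L,R)$, where
$$L=-\sqrt{-2\log(1-Y)},\qquad R=\sqrt{-2\log Y},\qquad W:=R-L\ge\sqrt{2\log2}.$$
For $0<\tau\le1/4$ and $s=\sqrt{1-\tau^2}$, define
$$\Phi(v)=s\Big(Z+W\Big\lfloor\frac{v/s+R-Z}W\Big\rfloor\Big).\tag{11}$$
Given $Y$, the point $\Phi(v)/s$ is uniform on $v/s+(L,R)$. Hence $\Phi(v)\sim N(v,1-\tau^2)$ for every $v$. All values of $\Phi$ lie in the lattice $\mathcal L=s(Z+W\mathbb Z)$, whose spacing exceeds $1$. The argument of the floor in (11) has a uniform fractional part.

With independent copies $U_t,\Phi_t,\mathcal L_t$ and independent standard normals $\eta_t'$, the recursion
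$$y_t=\bar\mu_t+\tau\eta_t',\qquad\bar\mu_t=\Phi_t(f(y_{t-1}))\tag{12}$$
has exactly the law $P^*$. Take $\ell$ divisible by three, and let $\xi_t$ encode the first $\ell/3$ binary digits of each coordinate of $U_t$.

**Lemma B.2.** *Suppose Lemma B.1(ii) applies and $e^{-\ell}\le\tau/n^2$. Suppose that under (12), w.h.p., for all $t_0<t\le n$,*
$$|G_t(y_{t-1})-\bar\mu_t|\le\tau/n^2\quad\text{and}\quad\min_i|y_{t-1}-\kappa_i|\ge1/\Gamma.\tag{13}$$
*Then w.h.p. $\mathcal Z_n\ge e^{-m\operatorname{polylog}}\,\Pi(\tau\le\sigma\le\tau+\tau/n)$.*

*Proof.* Let $\mathcal G$ be the event that (13) holds, $\xi\in\Xi$, and $|y_t|,|\eta_t'|\le\log n$ for all $t\le n$. Since $\Pr(\mathcal G)\to1$, we have $\Pr(\mathcal G\mid D_n)\ge1/2$ w.h.p.

Fix such a $D_n$ and apply Lemma A.3. The network may depend on $D_n$, since we are bounding an integral over $\theta$ for fixed data. Fix $\delta$ and $\sigma\in[\tau,\tau+\tau/n]$. If $(U,D_n)\in\mathcal G$ and $\zeta\in\mathcal C(\xi)$, then $|y_t-\mu_t|\le|y_t-\bar\mu_t|+2\tau/n^2$ for every $t$. Hence
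$$p_\theta(D_n)\ge(1+1/n)^{-n}e^{-O(\log n/n)}\prod_t\phi_\tau(y_t-\bar\mu_t)\ge\tfrac13\,p(D_n\mid U).$$
Each array has probability $2^{-\ell(n-1)}$. Summing over the disjoint cubes gives
$$\int p_\theta(D_n)\,d\zeta\ge\tfrac13n^{-7\ell}E_U[\mathbf 1_{\mathcal G}\,p(D_n\mid U)]=\tfrac13n^{-7\ell}p^*(D_n)\Pr(\mathcal G\mid D_n).$$
Integrate over $\delta$ and $\sigma$ using Lemma B.1(ii). ∎

We use two observations to construct $G_t$.

First, w.h.p. all the uniforms are at distance at least $n^{-2}$ from $\{0,\frac14,\frac34,1\}$. Then $Z_t,L_t,R_t$ are $O(\sqrt{\log n})$, and they are elementary functions of $U_t$ with derivatives $n^{O(1)}$. Circuits of polylogarithmic size compute them to any prescribed accuracy $e^{-\operatorname{polylog}}$ from polylogarithmically many digits [24]. We choose $\ell$ last, large enough to cover these digits, the circuit sizes and the condition $e^{-\ell}\le\tau/n^2$.

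Second, the form (4) can represent jumps whose heights are also computed. Expand each height in binary, and use one term for each sign and digit. Place the knots of unused terms at $\lfloor2\log n\rfloor$, and represent the initial level by a jump at $-\lfloor2\log n\rfloor$. This multiplies the number of terms by $\operatorname{polylog}$.

**Lemma B.3.** *Under the conditions of Theorem 3.7, w.h.p. $\mathcal Z_n\ge e^{-\operatorname{polylog}}$. Under those of Theorem 3.9, w.h.p. $\mathcal Z_n\ge\exp\{-N^{A/(A+1)}\operatorname{polylog}\}$, where $N=e^{\sqrt{2\log n}}$.*

*Proof.* **Checking (13) for Theorem 3.7.** Put $b=\lceil3\log_2n\rceil$ and $\tau=2^{-P(b)}/n$. From $\xi_{t-1}$, compute the $O(\log n)$ points of $\mathcal L_{t-1}$ in $[-\frac32\log n,\frac32\log n]$ to accuracy $\tau$, and round them to the nearest multiples of $2^{-P(b)}$. Points near the ends of this range may be kept or dropped. At each point, apply the circuit of Assumption 3.5 and then evaluate (11) using $\xi_t$. Let $G_t(x)$ be the result at the listed point nearest to $x$. Then $m\le\operatorname{polylog}$.

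W.h.p., for every $t$, the observation $y_{t-1}$ is within $\tau\log n$ of $\bar\mu_{t-1}\in\mathcal L_{t-1}$. It is then within $2^{-P(b)}$ of a listed point, and at distance at least $1/3$ from all knots. At that point the circuit returns $f(y_{t-1})$ to within $n^{-3}$. The floor in (11) is therefore correct, except with probability $O(n^{-3})$ at each $t$. When it is correct, sufficient working precision gives $\bar\mu_t$ to within $\tau/n^2$.

So (13) holds with $\Gamma=3$. Assumption 3.4 gives $\Pi(\tau\le\sigma\le\tau+\tau/n)\ge e^{-\operatorname{polylog}}$, and Lemma B.2 applies.

**Checking (13) for Theorem 3.9.** Put $\tau=N^{-1/(A+1)}$. On $[-1,1]$, the map $\Phi_t$ has at most two jumps, of equal height. Except with probability $O(n^{-3})$, the value $f(y_{t-1})$ is at distance at least $n^{-3}$ from all its jump points. So w.h.p. each $\bar\mu_t$ is within $\tau/n^2$ of
$$a+a'\sum_v\mathbf 1\{\sin(e^{y_{t-1}})>v\},$$
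where $a$, $a'$ and at most two levels $v\in(-1,1)$ are computed from $\xi_t$. The set $\{x:\sin e^x>v\}$ is the disjoint union over $j\ge0$ of the intervals
$$\{x:2\pi j+\arcsin v<e^x<2\pi j+\pi-\arcsin v\}.$$

W.h.p. every $y_{t-1}$ lies in $[-\log n,\log N+1]$ and within $2\tau\log n$ of one of the $O(\log n)$ computed points of $\mathcal L_{t-1}$. Each such window, cut off at $\log N+1$, meets only intervals whose index lies in a computable range of $O(\tau N\log n)$ consecutive integers. Keep the intervals indexed by the union of these ranges.

The endpoints of the $i$th retained interval, clipped to $[-\lfloor2\log n\rfloor,\lfloor2\log n\rfloor]$, can be computed to within $n^{-4}$ by a circuit of polylogarithmic size. This defines $G_t$ with $m=\tau N\operatorname{polylog}$. Given $U$ and the earlier observations, $y_{t-1}$ has density at most $1/\tau$. It lies within $n^{-3}$ of a knot with probability at most $2m/(\tau n^3)=n^{-3+o(1)}$.

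So (13) holds with $\Gamma=n^3$. Since $\tau N=\tau^{-A}=N^{A/(A+1)}$, Lemma B.2 gives the claim. ∎

### B.2 An Upper Bound for Networks That Retain Noise

**Lemma B.4.** *Suppose Assumptions 3.1 and 3.3 hold, with any prior on $\sigma$. There are constants $c,C_1$ with the following property. If integers $r=r_n\le n^\gamma$ tend to infinity and*
$$\Theta_r=\{\theta:\min(\sigma,1)\ge r^H(\log n)^{C_1}/V_n(f)\},$$
*then w.h.p. $\int_{\Theta_r}(p_\theta/p^*)\,d\Pi\le e^{-cr}$.*

*Proof.* We construct one test against all $r$-small networks in $\Theta_r$. Write $h=h_n$ and $V=V_n(f)$. We may assume $V\ge(\log n)^2$, since otherwise $\Theta_r$ is empty. Put $\omega=hV/(\log n)^2$, so that $h\le\omega\le1$.

Divide $[-B_n,B_n]$ into at most $(\log n)^2$ equal intervals of length between $1/(2\log n)$ and $1/\log n$. One of them, $I$, satisfies $\int_I|f(x+h)-f(x)|\,dx\ge\omega$. Let $J$ be the $2/\log n$-neighborhood of $I$. Set
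$$g(x)=\mathbf 1_I(x)\operatorname{sign}(f(x+h)-f(x)),\qquad\psi(x)=g(x-h)-g(x).$$
For every bounded measurable function $u$,
$$\int\psi u=\int_Ig(x)\{u(x+h)-u(x)\}\,dx.\tag{14}$$
Let $\tilde y_t$ be $y_t$ clipped to $[-\log n,\log n]$, and define
$$X_t=\psi(y_{t-1})\tilde y_t-\omega\mathbf 1_J(y_{t-1}),\qquad\mathcal E=\Big\{\sum_{2\le t\le n,\ t\text{ even}}X_t\ge\omega n^{7\gamma/2}\Big\}.$$
Note that $|X_t|\le3(\log n)\mathbf 1_J(y_{t-1})$.

**The test under $P^*$.** Given $D_{t-2}$, the density of $y_{t-1}$ is $p(x)=\phi_1(x-f(y_{t-2}))$. Its logarithmic derivative on $J$ is $O(\sqrt{\log n})$. So $p=(1+o(1))p(x_*)$ on $J$, where $x_*$ is the midpoint of $I$. By (14),
$$\int\psi fp\ge\int_I|f(x+h)-f(x)|\,p(x)\,dx-O(h|I|\sqrt{\log n})\,p(x_*)\ge(1-o(1))\,\omega p(x_*).$$
The clipping and the term $\omega\mathbf 1_J$ contribute $o(\omega p(x_*))$. Hence $E^*[X_t\mid D_{t-2}]\ge\omega p(x_*)/2$.

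Put $q=\phi_1(x_*)$, so that $nq\ge cn^{4\gamma}$. Uniformly in the past, $p(x_*)/q=e^{O(\sqrt{\log n})}$. The conditional means therefore sum to at least $\omega qn^{1-o(1)}$. The martingale of centered terms has variance at most $qn^{1+o(1)}$. Since $\omega^2nq\ge cn^{2\gamma}$, Chebyshev's inequality gives $P^*(\mathcal E)\to1$.

**The test under $P_\theta$.** Let $\theta\in\Theta_r$ with $\beta$ $r$-small. Given $D_{t-2}$, the hidden states at time $t-1$ are fixed. Thus $\mu_t=F(y_{t-1})$ with $F$ as in Lemma A.1, and $y_{t-1}$ has density $p(x)=\phi_\sigma(x-\mu_{t-1})$. Write $p_J=\int_Jp$.

From any $x\in I\cup(I+h)$, move a distance $\min(\sigma,1/\log n)$ in the direction of $\mu_{t-1}$. This segment stays in $J$, and the density on it is at least $e^{-1/2}p(x)$. Therefore
$$\sup_{I\cup(I+h)}p\le\frac{2\log n}{\min(\sigma,1)}\,p_J.\tag{15}$$

We have $E_\theta[\tilde y_t\mid D_{t-1}]=\Psi(\mu_t)$, where $\Psi$ is nondecreasing, $1$-Lipschitz and bounded by $\log n$. Let $M\le r^H\operatorname{polylog}$ be the number of monotone pieces of $\tilde F$. Since $p$ is unimodal, the total variation of $(\Psi\circ\tilde F)\,p$ on $I\cup(I+h)$ is at most $6M(\log n)\sup_{I\cup(I+h)}p$. The right side of (14) is at most $h$ times the variation of $u$ on that interval. With (15), this gives
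$$E_\theta[\psi(y_{t-1})\tilde y_t\mid D_{t-2}]\le\Big(\frac{12hM(\log n)^2}{\min(\sigma,1)}+\frac2n\Big)p_J\le\frac\omega2\,p_J,$$
provided $C_1$ is large enough.

Thus $X_t$ has conditional mean at most $-\omega p_J/2$ and conditional second moment at most $9(\log n)^2p_J$. Take $a=\omega/(18(\log n)^2)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $E_\theta[e^{aX_t}\mid D_{t-2}]\le1$. Iterating over even $t$,
$$P_\theta(\mathcal E)\le\exp(-a\omega n^{7\gamma/2})\le\exp(-n^\gamma).$$

By (10) and Lemma B.1(i), $E^*[\mathbf 1_{\mathcal E}\int_{\Theta_r}(p_\theta/p^*)\,d\Pi]\le Ce^{-cr}+e^{-n^\gamma}$. Markov's inequality finishes the proof, with a smaller $c$. ∎

### B.3 Proofs of Theorems 3.7 and 3.9

Write the bound of Lemma B.3 as $\mathcal Z_n\ge e^{-R_n}$ with $R_n\ge1$, and take $r=\lceil R_n\log n\rceil=n^{o(1)}$. By Lemma B.4, w.h.p.
$$\Pi(\Theta_r\mid D_n)\le e^{R_n-cr}\to0.$$
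For Theorem 3.7 we have $r\le\operatorname{polylog}$, which gives (1).

For Theorem 3.9, choose $\gamma$ with $\sqrt{1-4\gamma}>A/(A+1)$. Section 5 gives $V_n(f)\ge cN^{\sqrt{1-4\gamma}}$. Since $H=1$, the posterior concentrates on $\sigma\le N^{-c}$.

Under $P_\theta$, the sum $\sum_t(y_t-\mu_t)^2/\sigma^2$ is $\chi_n^2$, and exceeds $2n$ with probability at most $e^{-n/7}$. By (10) and $R_n=o(n)$, the posterior concentrates on $n^{-1}\sum_t(y_t-\mu_t)^2\le2\sigma^2$. Finally, $\mu_t-f(y_{t-1})=\eta_t-(y_t-\mu_t)$ and $n^{-1}\sum_t\eta_t^2\to1$. This proves (2). ∎

### B.4 Proof of Corollary 3.8

The Kullback–Leibler divergence between the laws of $D_n$ under $f$ and $f'$ is at most $n\|f-f'\|_\infty^2/2$. So the set
$$\mathcal U_k=\{f\in C_0(\mathbb R):E_f\,\Pi(\sigma\le1/k\mid D_n)>1-1/k\text{ for some }n\ge k\}$$
is open.

Fix a compactly supported trapezoid $g_0$ with integer vertices that equals $1$ on $[-2,2]$. Consider the functions $g+ag_0f_{1/2}$, where $a>0$ is rational and $g$ is continuous, compactly supported and piecewise linear with rational vertices. They are dense in $C_0(\mathbb R)$. They satisfy Assumption 3.5 with polynomials of one common degree, and they are rough by (3).

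By Theorem 3.7 they belong to every $\mathcal U_k$. Hence $\bigcap_k\mathcal U_k$ is the required dense $G_\delta$. ∎

## C Proofs on Uncertainty Quantification and Tempering

**Proof of Corollary 3.11.** The true conditional density is bounded by $(2\pi)^{-1/2}$, so (i) follows from (2).

For (ii), take $r=n^{o(1)}$ as in Appendix B.3. By (10) and Lemma B.1(i), the posterior concentrates on $r$-small networks. If such a network has no recurrent weight above $e^{-(\log n)^2}$, then $\mu_t$ is within $1/n$ of $F(y_{t-1})$ for a feedforward network $F$ of width at most $r$ with weights bounded by $n^{C_*}$. Rounding the weights gives a $1/n$-cover of these networks on $[-\log n,\log n]$, of size $n^{O(r^2)}=e^{o(n)}$.

For each fixed $F$, successive conditioning gives $E^*\exp\{-\frac12\sum_t(y_t-F(y_{t-1}))^2\}\le2^{-n/2}$. Its mean squared residual is therefore at most $1/2$ with probability at most $e^{n/4}2^{-n/2}$. By a union bound, w.h.p. all the networks in question have mean squared residual at least $1/3$. By (2), their posterior mass vanishes. ∎

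**Proof of Theorem 3.12.** The chain rule gives $\mathcal R_n=-\log\mathcal Z_n$, so the first bound in (i) is Lemma B.3.

Put $\rho_t=\int\sqrt{\hat p_tp_t^*}$. The variable $\sqrt{\mathcal Z_n}/\prod_t\rho_t$ has mean one. Hence w.h.p.
$$\sum_t(1-\rho_t)\le-\sum_t\log\rho_t\le\tfrac12\mathcal R_n+\log n.$$
The second bound follows from $\|\hat p_t-p_t^*\|_1^2\le8(1-\rho_t)$ and the Cauchy–Schwarz inequality.

For (ii), take $r=\lfloor(V_n(f)/(\log n)^{C_1})^{1/H}\rfloor$. It tends to infinity, and $r\le n^\gamma$ because $V_n(f)\le4\|f\|_\infty B_nn^\gamma$. The set $\Theta_r$ contains every $\theta$ with $\sigma=1$, so Lemma B.4 gives $\mathcal R_n\ge cr$ w.h.p. ∎

**Proof of Proposition 3.10.** The transition densities are dominated by a fixed integrable function $\bar p$. Tanh networks with one hidden layer are dense in $L^2$ of any finite measure on $\mathbb R$ [25], and further layers can approximate the identity on bounded sets. So for every $\epsilon'>0$ there is a fixed feedforward network $g$ of depth $H$ with $\int(g-f)^2\bar p\le\epsilon'$.

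Consider the parameters whose weights are within $\ell_1$-distance $n^{-2}$ of those of $g$ and whose $\sigma$ lies in $[1,1+1/n]$. As in Lemma B.1(ii), they have prior mass at least $e^{-\operatorname{polylog}}$. W.h.p., uniformly over them, $|\mu_t-g(y_{t-1})|\le1/n$ for all $t$. The martingale law of large numbers then gives $\log(p_\theta/p^*)\ge-\epsilon'n$ uniformly over them, w.h.p. Hence $\int(p_\theta/p^*)^\alpha\,d\Pi\ge e^{-2\epsilon'n}$ w.h.p.

Let $\rho_t(\theta)=\int\phi_\sigma(y-\mu_t)^\alpha p_t^*(y)^{1-\alpha}\,dy$. For each $\theta$, the variable $(p_\theta/p^*)^\alpha/\prod_t\rho_t(\theta)$ has mean one. By Fubini's theorem and Markov's inequality, the $\Pi_\alpha$-mass of $\{\sum_t(1-\rho_t)\ge3\epsilon'n\}$ tends to zero. Direct integration gives
$$\rho_t=\frac{\sigma^{1-\alpha}}{\sqrt{\alpha+(1-\alpha)\sigma^2}}\exp\Big\{-\frac{\alpha(1-\alpha)(\mu_t-f(y_{t-1}))^2}{2(\alpha+(1-\alpha)\sigma^2)}\Big\}.$$
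This is close to one only if $\sigma$ is close to $1$ and $\mu_t$ is close to $f(y_{t-1})$. Since $\epsilon'$ is arbitrary, the result follows. ∎
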